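# The Limits of Variance-Reduced Preference Optimization with Transitive Annotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced preference optimization (VRPO) uses a known reference policy and an auxiliary preference model to improve reward learning when the Bradley–Terry (BT) model is misspecified. We study how large this improvement can be when each annotator ranks the responses transitively. Annotators may disagree arbitrarily, and labels may be flipped with probability $\epsilon$. We consider the cross-entropy loss, finite prompt and response sets, and a regular reward model containing the best BT fit, whose rewards have range at most $R$. When $R=0$, the baseline's asymptotic variance exceeds the efficiency bound by a factor of at most $3/\{3-(1-2\epsilon)^2\}\le 3/2$ in every direction, and this constant is exact. For general $R$, the largest possible factor is of order $\min(e^R,\epsilon^{-1/2})$. Without transitivity it is $1/\{4\epsilon(1-\epsilon)\}$ already at $R=0$. Our main tool is a dimension-free inequality: in every feature direction, the mean squared prediction error of the BT fit is at most five times the square root of the disagreement rate between two labels.

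## 1. Introduction

Large language models are commonly aligned by reinforcement learning from human feedback (RLHF). A reference policy generates two responses to a prompt, an annotator selects one, and a reward is fitted through the BT model (Bradley and Terry, 1952). The reward is either explicit or, as in direct preference optimization (DPO; Rafailov et al., 2023), implied by the policy. Labels are expensive, so the variance of this fit matters.

Ye et al. (2025) observed that the variance can be lowered when the BT model is wrong. Their method, VRPO, builds a control variate from the reference policy and a more flexible auxiliary preference model. Their Theorem 6.2 shows that, with an accurate auxiliary model, the covariance falls by a positive semi-definite matrix to leading order. They do not ask how large this matrix can be, and so how much room any method has to improve on the baseline.

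The answer depends on why the BT model fails. An individual annotator may have cyclic preferences. Alternatively, every annotator may be transitive, and the failure may come from pooling people who disagree. Both mechanisms produce cycles in the data. We show that they allow very different gains.

**Our contribution.** We consider asymptotic variances under the cross-entropy loss, with finite prompt and response sets and transitive annotators. Let $\epsilon$ be the label-flip probability and let $R$ bound the reward range of the best BT fit. Suppose for now that the reward model is regular and contains this fit.

1. We prove that at most one third of the baseline variance can be removed when $R=0$, and at most $1/3+O(R)$ of it when $R$ is small. We find the exact constant at $R=0$ for every $\epsilon$ (Theorem 6.1).

2. We prove, for all $R$, that the error of the BT fit is bounded by a constant times the square root of the label noise, in every feature direction (Theorem 6.2). The exponent is optimal.

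3. We deduce that the largest gain is $\min(e^R,\epsilon^{-1/2})$ up to absolute constants (Theorem 6.3). When no comparison is deterministic, this gives a local minimax lower bound for every estimator (Corollary 6.4).

Table 1 collects the results. If the reward model does not contain the best BT fit, the same factors bound the gain over VRPO run with that fit as its auxiliary model. They then measure what a reward-free auxiliary model can add to a reward-based one.

| Setting | Transitive annotators | Arbitrary annotators |
|---|---|---|
| $R=0$, $\epsilon=0$ | $3/2$ | $\infty$ |
| $R=0$, $\epsilon>0$ | $3/\{3-(1-2\epsilon)^2\}$ | $1/\{4\epsilon(1-\epsilon)\}$ |
| General $R,\epsilon$ | $\Theta(\min(e^R,\epsilon^{-1/2}))$ | at least $1/\{4\epsilon(1-\epsilon)\}$ |

*Table 1. Supremum of the ratio of the baseline variance to the efficiency bound.*

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 defines the gain. Section 5 constructs the extremal examples, and Section 6 states the matching bounds. Proofs are in the Supplementary Material.

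## 2. Related Work

**Variance reduction and efficiency.** VRPO belongs to the family of augmented estimators of Robins, Rotnitzky and Zhao (1994). Xu et al. (2025) derive an efficiency bound for evaluating a policy's win rate. Lee and Kim (2026) study efficiency in prediction-powered inference, and Mou, Wainwright and Bartlett (2022) give finite-sample lower bounds under a known behavior policy. These results identify the best attainable variance, and our Proposition 4.1 is a routine instance of that theory. We compare this variance with the baseline's. To our knowledge, no such comparison has been derived from the transitivity of annotators.

**BT learning from heterogeneous feedback.** The BT fit is a projection of the true preferences (see, e.g., Pukdee, Balcan and Ravikumar, 2026) and orders responses by their Borda scores (Siththaranjan, Laidlaw and Hadfield-Menell, 2024). Gölz, Haghtalab and Yang (2025) bound the resulting loss of utility. Dong, Yu and Poupart (2026) study the error that cycles force on scalar rewards. Zhang et al. (2024) propose the general preference model used in the VRPO experiments. These works concern what is learned, whereas we fix the target and ask how precisely it can be estimated.

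**Tournaments and rankings.** We use the decomposition of comparisons into a score part and a cyclic part (Jiang et al., 2011; Strang, Abbott and Thomas, 2022). The unweighted form of our bound (S.3) on the cyclic part follows from the classical triad count of Kendall and Babington Smith (1940). The closest precedent for Theorem 6.2 is due to Huang et al. (2013). They prove that making an Eulerian digraph with $n$ vertices and $m$ arcs acyclic requires deleting at least $m^2/(2n^2)+m/(2n)$ arcs, which is a quadratic relation of the same kind.

These counts weight all pairs equally. A variance weights each pair by a squared feature difference, and the weight may lie entirely on the comparisons of one rare response. Our inequalities hold for all such weights.

## 3. Preliminaries

**The DGP.** We observe $n$ independent copies of $(X,Y^{(1)},Y^{(2)},Z)$. The prompt and response sets are finite, and no constant below depends on their sizes. The prompt has an unknown positive distribution $\rho$. Given $X$, the responses are drawn independently from a known positive policy $\pi_{\rm ref}(\cdot\mid X)$. The label $Z$ indicates that $Y^{(2)}$ is preferred. Its conditional mean $p^*(X,Y^{(1)},Y^{(2)})$ satisfies $p^*(x,y,y')+p^*(x,y',y)=1$.

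**(A1) Transitive annotators.** Each prompt has an arbitrary distribution over strict rankings of the responses. A ranking is drawn from it independently of the pair, and its verdict is flipped independently with probability $\epsilon\in[0,1/2)$. Identical responses receive a fair coin flip.

For $\epsilon=0$ this is the random utility model of Block and Marschak (1960). It covers BT annotators, through Gumbel utilities, as well as Thurstone annotators and all mixtures of these. It permits majority cycles.

**The model.** With $\sigma$ the sigmoid function, the primary model is
$$p_\theta(x,y,y')=\sigma\{r_\theta(x,y')-r_\theta(x,y)\}.$$
DPO corresponds to $r_\theta=\beta\log(\pi_\theta/\pi_{\rm ref})$. For $z\in[0,1]$, write $\ell(z;\theta)=-z\log p_\theta-(1-z)\log(1-p_\theta)$, suppressing the prompt and responses.

**(A2) Regularity.** The reward $r_\theta$ is twice continuously differentiable on a compact set $\Theta\subset\mathbb R^d$. The risk $\mathbb E\ell(Z;\theta)$ has a unique minimizer $\bar\theta$. It is interior, and the Hessian $A$ there is positive definite.

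**(A3) Best BT fit.** The cross-entropy risk has a minimizer $r$ over all reward functions, and $|r(x,y)-r(x,y')|\le R$ for all $x,y,y'$.

Such a minimizer exists whenever $0<p^*<1$. Let $q$ be its preference function. By convexity, $q$ is the unique BT preference function with the same Borda scores as $p^*$:
$$\sum_y\pi_{\rm ref}(y\mid x)\{p^*(x,y,y')-q(x,y,y')\}=0\quad\text{for all }x,y'.\tag{1}$$
The reward model *contains the BT fit* if $p_{\bar\theta}=q$. In that case all misspecification comes from the preference model.

**Parameter estimation.** The baseline minimizes the sample average of $\ell(Z;\theta)$. Given an auxiliary model $p_\eta$, VRPO minimizes the sample average of
$$\ell(Z;\theta)-\ell(p_\eta;\theta)+\mathbb E\{\ell(p_\eta;\theta)\mid X\},\tag{2}$$
where the last expectation is taken exactly under $\pi_{\rm ref}$.

## 4. The Gain from Variance Reduction

Let $\psi=\nabla_\theta r_{\bar\theta}(X,Y^{(2)})-\nabla_\theta r_{\bar\theta}(X,Y^{(1)})$ and $m(X)=\mathbb E\{\psi(p^*-p_{\bar\theta})\mid X\}$. Define
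$$V(p_\eta)=A^{-1}\,\mathbb E\Big[\psi\psi^\top p^*(1-p^*)+mm^\top+\operatorname{Var}\{\psi(p^*-p_\eta)\mid X\}\Big]A^{-1}.$$
Put $V^*=V(p^*)$ and $V_{\rm BT}=V(q)$.

**Proposition 4.1 (Efficiency bound).** *Under (A2), VRPO with a fixed $p_\eta$ is asymptotically normal with covariance $V(p_\eta)/n$, and the baseline with covariance $V(p_{\bar\theta})/n$. Suppose also that $0<p^*<1$. Then for every estimator sequence $T_n$, every matrix $W\succeq0$ and every sufficiently small neighborhood $\mathcal U$ of $(\rho,p^*)$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal U}\ n\,\mathbb E_P\big[\{T_n-\bar\theta(P)\}^\top W\{T_n-\bar\theta(P)\}\big]\ge\operatorname{trace}(WV^*).\tag{3}$$

Thus $V_{\rm BT}$ is the baseline covariance when the reward model contains the BT fit. We define the **maximal gain** $\Gamma(R,\epsilon)$ as the smallest number such that
$$V_{\rm BT}\preceq\Gamma(R,\epsilon)\,V^*$$
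in every instance satisfying (A1)–(A3).

To study it, split the prediction error of the BT fit into noise and misfit:
$$N=p^*(1-p^*),\qquad M=(p^*-q)^2,\qquad B=N+M=\mathbb E\{(Z-q)^2\mid X,Y^{(1)},Y^{(2)}\}.$$
Here $2N$ is the probability that two independent labels of the same pair differ. For a direction $\xi\in\mathbb R^d$, let $w=(\xi^\top A^{-1}\psi)^2$ and define the weighted average
$$\langle\kappa\rangle=\mathbb E(w\kappa)/\mathbb E(w).$$
We omit directions with $\mathbb E(w)=0$, in which all the variances vanish.

Equation (1) gives $\mathbb E\{\psi(p^*-q)\mid X\}=0$. Hence, with $C=\mathbb E(\xi^\top A^{-1}m)^2\ge0$,
$$\xi^\top V^*\xi=\mathbb E(w)\langle N\rangle+C,\qquad \xi^\top V_{\rm BT}\,\xi=\mathbb E(w)\langle B\rangle+C.\tag{4}$$
The gain in direction $\xi$ is therefore at most $\langle B\rangle/\langle N\rangle$. Equality holds when the reward model contains the BT fit, because then $m=0$.

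## 5. Examples

Each example has one prompt and a tabular reward, with one entry fixed at zero and $\Theta$ a large cube. This model satisfies (A2) and contains the BT fit. For any function $v$ of the response, some direction has $w=\{v(Y^{(2)})-v(Y^{(1)})\}^2$. We write $p_{ij}$ and $q_{ij}$ for the true and fitted probabilities that $i$ beats $j$.

### 5.1 Gain under a Condorcet Cycle

**Construction.** Take $K$ equally likely responses. Each annotator uses a uniformly chosen cyclic shift of one fixed ranking. Before flipping, response $i$ beats response $i+l \pmod K$ with probability $l/K$, for $1\le l<K$. All Borda scores are equal, so $q=1/2$ and $R=0$.

**Result.** Let $v$ be the indicator of one response. Then $\langle B\rangle=1/4$ and
$$\langle M\rangle=\frac{(1-2\epsilon)^2}{K-1}\sum_{l=1}^{K-1}\Big(\frac lK-\frac12\Big)^2=(1-2\epsilon)^2\,\frac{K-2}{12K}.$$
Letting $K\to\infty$ gives
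$$\Gamma(0,\epsilon)\ge\frac{3}{3-(1-2\epsilon)^2}.\tag{5}$$

### 5.2 Gain under a Dissenting Minority

**Construction.** Take three responses with probabilities $(\pi_1,\pi_2,\pi_3)=(\alpha,\alpha,1-2\alpha)$, where $0<\alpha\le1/8$. A fraction $1-\alpha$ of annotators ranks $1\succ2\succ3$. The others rank $2\succ3\succ1$. With $\lambda=1/2-\epsilon$,
$$p_{12}=\tfrac12+\lambda(1-2\alpha),\qquad p_{23}=1-\epsilon,\qquad p_{31}=\epsilon+2\lambda\alpha.$$
Consider the BT model with $q_{12}=1/2$ and $q_{31}=q_{32}=\epsilon+\lambda\alpha$. Its residuals are
$$p_{12}-q_{12}=\lambda\pi_3,\qquad p_{23}-q_{23}=\lambda\pi_1,\qquad p_{31}-q_{31}=\lambda\pi_2.$$
They satisfy (1), so $q$ is the BT fit. Since $\alpha/2\le q_{31}\le1/2$, its reward range is at most $\log(2/\alpha)$.

**Result.** Let $v$ be the indicator of response 2. Then
$$\langle M\rangle=\lambda^2\alpha(1-2\alpha),\qquad \langle N\rangle\le\frac{\alpha(\epsilon+\alpha)+(1-2\alpha)\epsilon}{1-\alpha}\le\frac{\alpha^2+\epsilon}{1-\alpha}.\tag{6}$$
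Put $L=\min(e^R,\epsilon^{-1/2})$. If $L\ge16$, choose $\alpha=2/L$. The reward range is then at most $R$, and $\epsilon\le\alpha^2/4\le1/256$. Therefore
$$\frac{\langle M\rangle}{\langle N\rangle}\ge\Big(\frac{127}{256}\Big)^2\cdot\frac34\cdot\frac78\cdot\frac{4}{5\alpha}\ge\frac1{8\alpha}.$$
Since $\Gamma\ge1$ covers the case $L<16$, we obtain
$$\Gamma(R,\epsilon)\ge\tfrac1{16}\min(e^R,\epsilon^{-1/2}).\tag{7}$$

### 5.3 Gain under an Intransitive Annotator

Drop transitivity, and let one annotator judge three equally likely responses as in rock–paper–scissors, with flip probability $\epsilon$. Then $q=1/2$, $\langle B\rangle=1/4$ and $\langle N\rangle=\epsilon(1-\epsilon)$. The gain is $1/\{4\epsilon(1-\epsilon)\}$ although $R=0$. No instance with $R=0$ has a larger gain, since flipping forces $N\ge\epsilon(1-\epsilon)$. This proves the last column of Table 1.

## 6. Theoretical Results

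### 6.1 Limits on Variance Reduction

Our first result shows that the Condorcet cycle is extremal at $R=0$.

**Theorem 6.1 (One-third bound).** *Let $\tau=\min(1,R^3/18)$. Under (A1)–(A3), in every direction,*
$$\langle M\rangle\le\frac{(1-2\epsilon+\tau)^2}{12}.\tag{8}$$
*Moreover,*
$$\Gamma(0,\epsilon)=\frac{3}{3-(1-2\epsilon)^2},\qquad \Gamma(R,\epsilon)=\Gamma(0,\epsilon)+O(R)\quad\text{as }R\to0.$$

A small $R$ means that the responses have similar average quality. Each label then has prediction error close to $1/4$, of which at most about $1/12$ can be explained by any auxiliary model.

For $\epsilon>0$, (8) also gives
$$\Gamma(R,\epsilon)\le1+\frac{(1-2\epsilon+\tau)^2}{12\epsilon(1-\epsilon)}.$$
Consider $\epsilon=0.1$, the value Ye et al. discuss for the Helpful and Harmless dataset. The maximal gain is about $1.27$ at $R=0$. It is at most $1.68$ at $R=1$, at most $2.44$ at $R=2$, and at most $4$ for every $R$.

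These bounds say little when $R$ is large and $\epsilon$ is small. The next theorem covers that case.

**Theorem 6.2 (Square-root bound).** *Under (A1)–(A3), in every direction and for all $R$ and $\epsilon$,*
$$\langle B\rangle\le5\sqrt{\langle2N\rangle},\qquad\langle\min(q,1-q)\rangle\le6\sqrt{\langle2N\rangle}.\tag{9}$$
*In the first inequality, no exponent larger than $1/2$ is possible with any absolute constant.*

A transitive population can thus depart from the BT model only by disagreeing internally, and it must disagree along the same features. That disagreement is noise which no control variate removes. The left sides of (9) involve only the BT fit and its prediction error, so they bound the noise from below without repeated labels.

**Theorem 6.3 (Order of the maximal gain).** *For all $R\ge0$ and $\epsilon\in[0,1/2)$,*
$$\tfrac1{16}\min(e^R,\epsilon^{-1/2})\le\Gamma(R,\epsilon)\le\min\{60(1+e^R),\ 10\,\epsilon^{-1/2}\}.$$

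Large gains are therefore possible, but only with both a wide reward range and few label flips. Three responses and two types of annotator already attain the optimal order.

### 6.2 Limits on MSE and Suboptimality

**Corollary 6.4 (Lower bound for all estimators).** *Assume (A1)–(A3) and $0<p^*<1$. For every estimator sequence and every $W\succeq0$, the local minimax risk on the left of (3) is at least*
$$\operatorname{trace}(WV_{\rm BT})/\Gamma(R,\epsilon).$$
*If every ranking has positive probability for every prompt, the bound remains true when $\mathcal U$ is restricted to laws satisfying (A1) with the same $\epsilon$.*

The choice $W=I$ gives the mean squared error. If $\bar\theta$ maximizes the expected reward $J$, as in Theorem 6.3 of Ye et al., then $W=-\nabla^2J(\bar\theta)/2$ gives the leading estimation term of the suboptimality gap. When the reward model contains the BT fit, neither quantity can be improved over the baseline by more than the factor $\Gamma(R,\epsilon)$ in this local minimax sense.

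## 7. Conclusion

With transitive annotators, we have determined the maximal gain from variance reduction exactly at $R=0$ and up to constants in general. The constants in Theorems 6.2 and 6.3 are not optimized, and the exact value of $\Gamma(R,\epsilon)$ for $R>0$ remains open. Within our setting, a gain over the baseline beyond these limits shows that (A1) fails or that the reward model omits the BT fit. The results concern asymptotic variance under cross-entropy. They do not bound the empirical win rates that Ye et al. obtain with a hinge loss.

# Supplementary Material

## S.1 Proof of Proposition 4.1

The loss (2) has the same expectation as $\ell(Z;\theta)$. Its negative gradient at $\bar\theta$ is
$$\psi(Z-p^*)+m(X)+\big[\psi(p^*-p_\eta)-\mathbb E\{\psi(p^*-p_\eta)\mid X\}\big].\tag{S.1}$$
The three terms are centered and uncorrelated. For $p_\eta=p_{\bar\theta}$ their sum is $\psi(Z-p_{\bar\theta})$, the negative gradient of the baseline loss. Under (A2) both minimizers are consistent. The sandwich formula for M-estimators (van der Vaart, 1998, Theorem 5.23) gives the stated covariances.

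If $0<p^*<1$, the laws indexed by $(\rho,p^*)$ form a smooth finite-dimensional model with nonsingular information. Its scores are the functions
$$h_0(X)+h_1(X,Y^{(1)},Y^{(2)})(Z-p^*),$$
with $h_0$ centered and $h_1$ antisymmetric in the responses.

By (A2) and the implicit function theorem, $\bar\theta(P)$ is locally well defined and differentiable, with influence function $A^{-1}\psi(Z-p_{\bar\theta})$. The first two terms of (S.1) are scores, and the third is orthogonal to all scores. The Cramér–Rao covariance is therefore $V^*$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that, in such a model, the local minimax risk under a bowl-shaped loss is at least the expected loss of a centered normal vector with this covariance. This gives (3). ∎

## S.2 Notation for the Remaining Proofs

Fix a prompt and write $\pi$ for its reference policy. To break ties, attach an independent uniform variable $\omega\in[0,1]$ to the response. We use $a,b,c$ for points $(y,\omega)$, and $da$ for their probability measure. Functions of $y$ are regarded as functions of $a$. As before, $p_{ab}$ and $q_{ab}$ are the probabilities that $a$ beats $b$.

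For a symmetric kernel $\kappa\ge0$, define
$$\mathcal E_\kappa(v)=\frac12\iint\kappa_{ab}(v_a-v_b)^2\,da\,db.$$
If $v_a=\xi^\top A^{-1}\nabla_\theta r_{\bar\theta}(x,y)$, then $\mathbb E(w\kappa\mid X=x)=2\mathcal E_\kappa(v)$. Expanding the square shows that
$$\mathcal E_\kappa(v)\le\int v_a^2\Big(\int\kappa_{ab}\,db\Big)da\quad\text{if }\kappa\text{ is positive semi-definite.}\tag{S.2}$$
Constant $v$ is trivial. By centering and scaling, we assume $\int v=0$ and $\mathcal E_1(v)=\int v^2=1$ while the prompt is fixed.

Reversing the ranking with probability $\epsilon$ gives the same $p$ as flipping the label. Hence $p$ is itself generated by a random ranking. Given that ranking, define the quantile rank of $a=(y,\omega)$ by
$$u_a=\pi\{y':y\succ y'\}+\pi(y)\,\omega.$$
With probability $1/2$, independently, replace $\omega$ by $1-\omega$ throughout. Let $E$ denote expectation over these choices. For every realization, $u_a$ is uniform on $[0,1]$ under $da$. Also $\Pr(u_a>u_b)=p_{ab}$ for almost every $(a,b)$. By (1),
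$$s_a:=Eu_a=\int p_{ab}\,db=\int q_{ab}\,db.$$
The last expression shows that $s_a>s_b$ exactly when $r_a>r_b$.

## S.3 Proof of Theorem 6.1

**Step 1: The cyclic part of a random ranking.** Put $\mathcal C[p]_{ab}=p_{ab}-\frac12-s_a+s_b$. Then $\mathcal C[p]_{ab}=E\,S(u_a-u_b)$, where $S(t)=\frac12\operatorname{sign}(t)-t$. For $0<|t|\le1$,
$$S(t)^2=\Big(\frac12-|t|\Big)^2=\frac1{12}+\sum_{j\ge1}\frac{\cos(2\pi jt)}{\pi^2j^2}.$$
So for every realization, the kernel $S(u_a-u_b)^2$ is positive semi-definite with row integrals $1/12$. Jensen's inequality and (S.2) give
$$\mathcal E_{\mathcal C[p]^2}(v)\le\tfrac1{12}.\tag{S.3}$$
This holds for every random ranking. Flipping multiplies the cyclic part by $1-2\epsilon$. Applying (S.3) to the unflipped preferences therefore gives
$$\mathcal E_{\mathcal C[p]^2}(v)\le(1-2\epsilon)^2/12.$$

**Step 2: The cyclic part of the BT fit.** The BT model is generated by a random ranking, so (S.3) applies to $q$.

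For a second bound, let $g_{ab}=2q_{ab}-1=\tanh\{(r_a-r_b)/2\}$. The addition formula for $\tanh$ gives $g_{ab}+g_{bc}+g_{ca}=-g_{ab}g_{bc}g_{ca}$. Hence
$$\mathcal C[q]_{ab}=\frac12\int(g_{ab}+g_{bc}+g_{ca})\,dc=-\frac12\int g_{ab}g_{bc}g_{ca}\,dc.$$
Three rewards have absolute gaps $t_1$, $t_2$ and $t_1+t_2\le R$. The product above is thus at most $t_1t_2(t_1+t_2)/8\le R^3/32$ in absolute value. So $|\mathcal C[q]|\le R^3/64$. Since $18\sqrt{12}<64$, the two bounds give
$$\mathcal E_{\mathcal C[q]^2}(v)\le\tau^2/12.$$

**Step 3: Combining the bounds.** The scores of $p$ and $q$ agree, so $p-q=\mathcal C[p]-\mathcal C[q]$. By Minkowski's inequality,
$$\mathcal E_M(v)\le\frac{(1-2\epsilon+\tau)^2}{12}\,\mathcal E_1(v).$$
Averaging over prompts proves (8).

Next, $B\ge\min(q,1-q)^2\ge(1+e^R)^{-2}$. Therefore
$$\frac{\langle N\rangle}{\langle B\rangle}\ge1-\frac{(1+e^R)^2(1-2\epsilon+\tau)^2}{12}=1-\frac{(1-2\epsilon)^2}{3}-O(R),$$
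with no remainder at $R=0$. The claims about $\Gamma$ follow from (4), (5) and the fact that $\Gamma$ is nondecreasing in $R$. ∎

## S.4 Proof of Theorem 6.2

Define $k_{ab}=\min(q_{ab},q_{ba})$ and
$$D_{ab}=\tfrac12\big(E|u_a-u_b|-|s_a-s_b|\big)=\min\{E(u_a-u_b)_+,\ E(u_b-u_a)_+\}.$$
Since $|u_a-u_b|\le1$, we have $D_{ab}\le\min(p_{ab},p_{ba})\le2N_{ab}$. Write $\mathcal D=\mathcal E_D(v)$. We will prove
$$\mathcal E_k(v)\le6\sqrt{\mathcal D},\qquad\mathcal E_B(v)\le5\sqrt{\mathcal D}.\tag{S.4}$$

For $t\in[0,1]$, set
$$\gamma_a(t)=E(u_a-t)_+-(s_a-t)_+\ge0,\qquad F(t)=\int\gamma_a(t)\,da=\frac{(1-t)^2}2-\int(s_a-t)_+\,da.$$
The function $F$ measures the slack in Landau's (1953) inequalities for tournament scores. It depends only on the scores, so it links $p$ to $q$. Step 1 bounds the BT probabilities by $F$. Steps 2 and 3 bound $\mathcal D$ from below in terms of $F$.

**Step 1: Two bounds for the BT fit.** Let $\Phi(t)=\iint_{s_b\le t<s_a}k_{ab}\,da\,db$. We claim that
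$$\Phi(t)\le F(t),\qquad\int k_{cb}\,db\le2\sqrt{F(s_c)}.\tag{S.5}$$

Let $\Omega_t=\{a:s_a>t\}$, and let $z$ be its mass. Splitting opponents according to membership in $\Omega_t$ gives
$$\int_{\Omega_t}s_a\,da=\frac{z^2}2+z(1-z)-\Phi(t).$$
Substituting into the definition of $F$,
$$F(t)=\Phi(t)+\tfrac12(1-t-z)^2.$$
This proves the first bound.

Now take $t=s_c$, and put $d_+=\int_{a\in\Omega_t}q_{ca}\,da$ and $d_-=\int_{b\notin\Omega_t}q_{bc}\,db$. Then
$$\int k_{cb}\,db=d_++d_-,\qquad t=d_++1-z-d_-.$$
The inequality $\sigma(t_1+t_2)\ge\sigma(t_1)\sigma(t_2)$ gives $q_{ba}\ge q_{bc}q_{ca}$, so $\Phi(t)\ge d_+d_-$. Therefore
$$F(s_c)\ge d_+d_-+\tfrac12(d_+-d_-)^2\ge\tfrac14(d_++d_-)^2,$$
which proves the second bound.

**Step 2: An expansion of $\mathcal D$.** For a function $a\mapsto z_a\in[0,1]$, let $U_z(t)=\int v_a\mathbb 1\{z_a>t\}\,da$. We have
$$|z_a-z_b|=\int_0^1\big(\mathbb 1\{z_a>t\}-\mathbb 1\{z_b>t\}\big)^2dt.$$
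Since $\int v=0$, it follows that
$$\frac12\iint|z_a-z_b|(v_a-v_b)^2\,da\,db=\int v_a^2\int|z_a-z_b|\,db\,da+2\int_0^1U_z^2\,dt.$$
We apply this to $z=u$ and $z=s$. Direct calculation gives
$$E\int|u_a-u_b|\,db=\operatorname{Var}(u_a)+s_a^2-s_a+\tfrac12,$$
$$\int|s_a-s_b|\,db=s_a^2-s_a+\tfrac12-2F(s_a).$$
Also $\operatorname{Var}(u_a)=2\int_0^1\gamma_a\,dt$. Hence
$$\mathcal D=\int_0^1\!\!\int v_a^2\gamma_a(t)\,da\,dt+\int v_a^2F(s_a)\,da+\int_0^1(EU_u^2-U_s^2)\,dt.$$

Let $G(t)=\int v_a\gamma_a(t)\,da$. This function is Lipschitz, with $G(0)=0$ and $G'=U_s-EU_u$ almost everywhere. Jensen's inequality gives $EU_u^2\ge(U_s-G')^2$. Fubini's theorem gives $\int_0^1U_sG'\,dt=\int v_aG(s_a)\,da$. Thus
$$\mathcal D\ge\int_0^1\!\!\int v_a^2\gamma_a(t)\,da\,dt+\int\{v_a^2F(s_a)-2v_aG(s_a)\}\,da+\int_0^1(G')^2dt.\tag{S.6}$$

**Step 3: Approximating $v$ by a function of the score.** We use the ground-state substitution familiar from Hardy inequalities. Fix $\delta>0$, and put $f=F+\delta$ and $\zeta=G/f$. Then $\zeta$ is Lipschitz and $\zeta(0)=0$. Define
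$$Q_1=\int f(s_a)\{v_a-\zeta(s_a)\}^2da,\qquad Q_2=\int_0^1\{f^2(\zeta')^2+\delta\zeta^2\}\,dt.$$
We claim that
$$Q_1+Q_2\le\mathcal D+\delta.\tag{S.7}$$

First, $\int\{v_a-\zeta(t)\}^2\gamma_a(t)\,da\ge0$ implies
$$\int v_a^2\gamma_a(t)\,da\ge2\zeta G-\zeta^2F=(f+\delta)\zeta^2.\tag{S.8}$$
Second, $f'(t)=-(1-t)+\int\mathbb 1\{s_a>t\}\,da$ almost everywhere. So every Lipschitz $\varphi$ with $\varphi(0)=0$ satisfies
$$\int_0^1f'\varphi'\,dt=\int\varphi(s_a)\,da-\int_0^1\varphi\,dt.$$
Since $(G')^2=f^2(\zeta')^2+f'\,(f\zeta^2)'$, the choice $\varphi=f\zeta^2$ yields
$$\int_0^1(G')^2dt=\int_0^1f^2(\zeta')^2dt+\int f(s_a)\zeta(s_a)^2da-\int_0^1f\zeta^2dt.\tag{S.9}$$
Add $\delta=\delta\int v^2$ to both sides of (S.6), and substitute (S.8) and (S.9). The terms $\int_0^1f\zeta^2dt$ cancel, and the integrals in $a$ combine to $Q_1$. This proves (S.7).

**Step 4: The bound on $\mathcal E_k(v)$.** Pólya's criterion states that a continuous even function that is convex on $[0,\infty)$ and tends to zero is positive semi-definite. It applies to $k_{ab}=\sigma(-|r_a-r_b|)$. By (S.2), (S.5) and $2\sqrt F\le f/\sqrt\delta$,
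$$\mathcal E_k(v-\zeta\circ s)\le Q_1/\sqrt\delta.$$

For real $z_1,z_2$, we have $(z_1-z_2)^2\le2\big|z_1|z_1|-z_2|z_2|\big|$. Hence, for $s_b<s_a$,
$$\{\zeta(s_a)-\zeta(s_b)\}^2\le4\int_{s_b}^{s_a}|\zeta\zeta'|\,dt.$$
Integrating against $k$ and using $\Phi\le f$,
$$\mathcal E_k(\zeta\circ s)\le4\int_0^1f|\zeta\zeta'|\,dt\le2Q_2/\sqrt\delta.$$
The inequality $(z_1+z_2)^2\le3z_1^2+\frac32z_2^2$ and (S.7) now give
$$\mathcal E_k(v)\le3(Q_1+Q_2)/\sqrt\delta\le3(\mathcal D+\delta)/\sqrt\delta.$$
The infimum over $\delta>0$ is $6\sqrt{\mathcal D}$.

**Step 5: The bound on $\mathcal E_B(v)$.** Let $o_{ab}$ be the probability that the response with the lower score wins, and set $o_{ab}=0$ if $s_a=s_b$. Then
$$B=k^2+o(1-2k)\le k/2+o.$$
For every $h>0$,
$$\mathbb 1\{t>0\}\le t_+/h+(1-|t|/h)_+.$$
If $s_b<s_a$, then $D_{ab}=E(u_b-u_a)_+$. Taking $t=u_b-u_a$ and using symmetry, we get
$$o_{ab}\le D_{ab}/h+E(1-|u_a-u_b|/h)_+$$
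for almost every pair. For each realization of $u$, the last kernel is positive semi-definite by Pólya's criterion, and its row integrals are at most $h$. By (S.2), $\mathcal E_o(v)\le\mathcal D/h+h$. Optimizing over $h$ gives $\mathcal E_o(v)\le2\sqrt{\mathcal D}$. With Step 4, this completes (S.4).

**Step 6: Averaging over prompts.** Undoing the normalization of $v$ and using $D\le2N$,
$$\mathcal E_B(v)\le5\sqrt{\mathcal E_{2N}(v)\,\mathcal E_1(v)},\qquad\mathcal E_k(v)\le6\sqrt{\mathcal E_{2N}(v)\,\mathcal E_1(v)}.$$
Averaging over $X$ and applying the Cauchy–Schwarz inequality proves (9).

Finally, take $\epsilon=0$ and $\alpha\to0$ in (6). Then $\langle B\rangle\ge\alpha(1-2\alpha)/4$ while $\langle N\rangle=O(\alpha^2)$, so the exponent cannot be increased. ∎

## S.5 Proofs of Theorem 6.3 and Corollary 6.4

The lower bound in Theorem 6.3 is (7). By (4) and the first inequality in (9), the gain in any direction is at most $10/\sqrt{\langle2N\rangle}$. Label flips give
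$$\langle2N\rangle\ge2\epsilon(1-\epsilon)\ge\epsilon.$$
Since $\min(q,1-q)\ge1/(1+e^R)$, the second inequality in (9) gives
$$\sqrt{\langle2N\rangle}\ge\frac1{6(1+e^R)}.$$
These two estimates prove the upper bound.

The first claim of the corollary follows from (3) and $V^*\succeq V_{\rm BT}/\Gamma(R,\epsilon)$. For the second, note that for each pair of responses there are two rankings that differ only on that pair. If all rankings have positive probability, moving small amounts of mass between such rankings changes each preference probability separately and in either direction. Hence every law in a small neighborhood of $(\rho,p^*)$ satisfies (A1) with the same $\epsilon$, and (3) applies to that neighborhood. ∎
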